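# Selection of a Useless Hidden Unit by the Jackknife and Leave-One-Out Cross-Validation: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Three theorems are proved about a regression network whose one hidden unit is not needed, when the input dimension $d$ is large and the sample size exceeds a fixed power of $d$. Theorem 1 evaluates Moody's effective number of parameters for the unit. It is a fraction $\rho$ of the number required to account for the overfitting, and $\rho=1$ exactly when $E\psi''(g)^2\le E\psi'(g)^2$. Here $g$ is standard normal and $\psi$ is the part of the activation that the smaller model cannot represent. Theorem 2 shows that the same inequality decides whether exact leave-one-out cross-validation tunes the weight decay correctly. When it fails, this unbiased criterion keeps the unit with probability tending to one, and reports a gain asymptotically equal to the loss that the unit causes. With direct input-output connections this happens for every non-polynomial activation with bounded derivatives. Theorem 3 shows that a fixed number of folds avoids the error.

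## 1 INTRODUCTION

Deciding whether a hidden unit is needed is the basic step in choosing an architecture. Liu (1993), extending Stone (1977), used the jackknife estimator to show that Moody's criterion (Moody, 1992) is asymptotically equivalent to leave-one-out cross-validation. As cross-validation is unbiased, this is naturally read as support for Moody's criterion. But the argument needs identifiable parameters, and the input weights of an unnecessary unit are not identifiable. We ask what the effective number of parameters of such a unit is, and whether these criteria remove it.

Earlier work does not answer this. Leave-one-out selection is asymptotically optimal among linear models under suitable conditions (Li, 1987), though it keeps a fixed superfluous variable with positive probability (Shao, 1993). It and its one-step approximations are accurate for convex problems in high dimension (Rahnama Rad and Maleki, 2020; Zou et al., 2026). Counting parameters is known to fail for redundant units (Hagiwara, 2002; Fukumizu, 2003), and Watanabe (2010) treats cross-validation of Bayes predictors in such models. Two results are closer to ours. Hansen and Sokol (2014) proved that the divergence of a nonlinear least squares fit, which is Moody's number, can only underestimate the degrees of freedom on average. They left the general size of the bias open. Obuchi and Sakata (2019) found, by replica calculations and simulation, that an approximate leave-one-out formula for the SCAD penalty becomes unstable when replica symmetry breaks. We compute the deficit exactly for a hidden unit, determine when it vanishes, and prove that exact cross-validation has the same deficit.

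Section 2 evaluates the effective number of parameters (theorem 1). Section 3 determines which model is selected (lemma 1, theorems 2 and 3). Each statement is followed by the idea of its proof, and section 4 has the full arguments. They pass through a spherical spin glass, a connection known for the perceptron (Györgyi, 2001). The ground state energy of that model is known (Chen and Sen, 2017; Jagannath and Tobasco, 2017), as is the bulk of its Hessian spectrum (Subag, 2021; Sellke, 2024). Moody's number involves the *inverse* Hessian, which a few small eigenvalues could dominate. The main new step (lemma 4) shows that they do not, even when the bulk touches zero.

## 2 EFFECTIVE NUMBER OF PARAMETERS OF A REDUNDANT UNIT

Let $x_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,1)$, $i=1,\dots,n$, be independent, and let $y_i=b_0\cdot z(x_i)+\epsilon_i$. Either $z(x)=1$ (output bias only) or $z(x)=(1,x)$ (bias and direct connections). The vector $b_0$ is arbitrary. The network and its training criterion are

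$$\eta_\theta(x)=b\cdot z(x)+a\,\varphi(w\cdot x),\quad |w|=1,\qquad \mathcal U(\theta)=\sum_i(y_i-\eta_\theta(x_i))^2+\lambda a^2. \tag{1}$$

We index the weight decay by $s=n/(n+\lambda)\in[0,1]$. Thus $s=1$ is plain least squares, and $s=0$ is the true, smaller model with $\theta=b$. The estimator $\hat\theta$ is a global minimizer of $\mathcal U$. If none exists, an event of vanishing probability, we use the smaller model.

The activation $\varphi$, which includes the gain, is smooth and not a polynomial, and each of its derivatives of order at least one is bounded. This covers tanh, the logistic function, softplus and GELU. Let $\psi(g)$ be the residual of $\varphi(g)$ after $L^2$ projection on the constants if $z=1$, or on the affine functions if $z=(1,x)$. Scale $\varphi$ so that $E\psi(g)^2=1$. For standard normals $g,g'$ with correlation $q$, the Hermite expansion gives

$$\xi(q)=E\psi(g)\psi(g')=\sum_{p\ge1}\gamma_p^2q^p,\qquad \xi^{(k)}(1)=E\psi^{(k)}(g)^2<\infty .$$

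The numbers $\gamma_p\ge0$ decay faster than any power of $p$, and infinitely many are nonzero.

Put $r_i=y_i-\eta_{\hat\theta}(x_i)$. The training error is $\mathcal E(s)=\frac1n\sum r_i^2$. The risk $\mathcal R(s)$ is the expected squared error of $\eta_{\hat\theta}$ at a new point, given the data. Moody's effective number of parameters, as in equation 12 of Liu (1993), is

$$p_{\rm eff}(s)=\sum_ih_i,\qquad h_i=2\nabla_\theta^t\eta_{\hat\theta}(x_i)\{\nabla_\theta\nabla_\theta^t\,\mathcal U(\hat\theta)\}^{-1}\nabla_\theta\eta_{\hat\theta}(x_i). \tag{2}$$

It does not depend on the local coordinates used for $w$. For any criterion $\mathcal C$, write

$$\Delta\mathcal C(s)=\frac nd\,\{\mathcal C(s)-\mathcal C(0)\}.$$

The limits are expressed through the zero-temperature Crisanti–Sommers functional

$$Q(f)=\frac12\Big\{\xi'(0)f(0)+\int_0^1\Big(\xi''f+\frac1f\Big)dq\Big\},$$

defined on positive, continuous, concave, nonincreasing functions on $[0,1]$. It has a unique minimizer $f$ (lemma 2). Set

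$$m=Q(f),\qquad\chi=f(1),\qquad\rho=\xi'(1)\chi/m. \tag{3}$$

Throughout, $d\to\infty$ and $n\ge d^K$, where $K$ is a sufficiently large absolute constant.

**Theorem 1** *In probability, uniformly in $s\in[0,1]$,*

$$\Delta\mathcal E(s)\to m^2(s^2-2s),\qquad\Delta\mathcal R(s)\to m^2s^2,\qquad\frac{p_{\rm eff}(s)-p_{\rm eff}(0)}d\to\rho\,m^2s. \tag{4}$$

*Moreover $0<\rho\le1$, and $\rho=1$ if and only if*

$$E\psi''(g)^2\le E\psi'(g)^2. \tag{5}$$

Idea of proof. Eliminating $a$ and $b$ leaves a Gaussian field in $w$. Its maximum is about $m\sqrt d$, and the inverse of its negative Hessian there has trace about $\chi\sqrt d$.

*Remark*: The first two limits show that the unit should be charged $m^2sd$ parameters. Moody's formula charges the fraction $\rho$ of this. Inequality 5 is the condition for replica symmetry at zero temperature (Chen and Sen, 2017, proposition 1).

*Example 1*: With direct connections $\gamma_1=0$, so $\xi''(1)-\xi'(1)=\sum_{p\ge3}p(p-2)\gamma_p^2>0$. Hence $\rho<1$ for every admissible activation.

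*Example 2*: Let $z=1$ and $\varphi(u)\propto\operatorname{erf}(\zeta u/\sqrt2)$, a sigmoid of gain $\zeta>0$. Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=\zeta^2/(1+\zeta^2)$. Then $\rho=1$ exactly when $\zeta^2\le1+\sqrt2$. Above this gain,

$$m=\frac1{\sqrt\alpha}\Big(1+\int_{\pi/4}^\alpha\sqrt{\tan u}\,du\Big),\qquad\rho=\frac1{m\sqrt{\alpha\tan\alpha}}, \tag{6}$$

and $\rho$ decreases to $0$ as $\zeta\to\infty$.

## 3 CROSS-VALIDATION AND THE SELECTED MODEL

Let $\hat\theta_{-i}$ be a global minimizer of $\mathcal U$ with the $i$th point deleted. Exact cross-validation, the jackknife criterion (equation 11 of Liu, 1993) and Moody's criterion are

$$\mathcal T=\frac1n\sum_i(y_i-\eta_{\hat\theta_{-i}}(x_i))^2,\qquad\mathcal J=\frac1n\sum_ir_i^2(1+2h_i),\qquad\mathcal M=\mathcal E+\frac2n\,p_{\rm eff}.$$

**Lemma 1** *Both $n(\mathcal T-\mathcal J)$ and $n(\mathcal J-\mathcal M)$ tend to $0$ in probability, uniformly in $s$.*

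Idea of proof. The best fit leads its competitors by more than one data point can change.

**Theorem 2** *Let $\mathcal C$ be $\mathcal T$, $\mathcal J$ or $\mathcal M$. In probability, uniformly in $s$,*

$$\Delta\mathcal C(s)\to m^2\{s^2-2(1-\rho)s\}. \tag{7}$$

*Let $\hat s$ minimize $\Delta\mathcal C$ over $[0,1]$, up to an error tending to zero. Then, in probability,*

$$\hat s\to1-\rho,\qquad\Delta\mathcal C(\hat s)\to-m^2(1-\rho)^2,\qquad\Delta\mathcal R(\hat s)\to+m^2(1-\rho)^2. \tag{8}$$

*So the selected network has the risk of the smaller model, up to $o_P(d/n)$, if and only if inequality 5 holds.*

*If only $s=0$ and $s=1$ are compared, the probability of choosing the useless unit tends to $1$ when $\rho<1/2$ and to $0$ when $\rho>1/2$.*

Idea of proof. Insert theorem 1 into lemma 1 and minimize the parabola.

*Example 1* (continued): The linear fit has excess risk $\mathcal R(0)-1\sim d/n$. The network chosen by cross-validation has asymptotically $1+m^2(1-\rho)^2$ times as much, a factor greater than one whatever the activation.

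*Example 2* (continued): At $\zeta=3$, equation 6 gives $\rho\approx0.497$. So for every $\zeta\ge3$, cross-validation prefers an unregularized sigmoid fitted to pure noise to the sample mean, with probability tending to one. A block of $d$ useless linear inputs is instead rejected, since it gains about $d$ and is charged $2d$.

*Remark*: The failure is not a bias. The mean of $\mathcal T$ is exactly the mean risk for $n-1$ points. The excess risk $\mathcal R(s)-1$ is nonnegative, and $\frac nd(\mathcal R(0)-1)$ converges in probability and in mean by the usual least squares formulas. Fatou's lemma and theorem 1 therefore give $\liminf E\,\Delta\mathcal T(s)\ge m^2s^2$. The difference between this and the limit in equation 7 is carried by data sets of vanishing probability.

Finally, let $\mathcal T_k(s)$ be cross-validation with $k$ equal folds, each fit using the same $s$.

**Theorem 3** *For fixed $k\ge2$, $\Delta\mathcal T_k(s)\to\frac k{k-1}m^2s^2$ in probability, uniformly in $s$. Its minimizer therefore tends to $0$ for every admissible activation.*

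Idea of proof. The cross term between the fitted unit and the noise of a held-out fold is only of order $\sqrt d$.

## 4 DETAILED PROOFS

Five auxiliary lemmas come first. Positive constants $c,C$ may depend on $\varphi$.

A nonnegative, continuous, concave, nonincreasing $f$ can be written as

$$f=f(1)+\int j_r\,\nu(dr),\qquad j_r(q)=1-\max(q,r),$$

where $\nu$ is the measure on $[0,1)$ with $\nu[0,q]=-f'(q+)$. Define

$$B(r)=\int_0^rf^{-2},\qquad G=\xi'-B,\qquad\Gamma(r)=\int_r^1G.$$

Put $A_1=f(0)$ and $A_p=p(p-1)\int_0^1 q^{p-2}f\,dq$ for $p\ge2$. Then

$$2Q(f)=\sum_p\gamma_p^2A_p+\int\frac1f,\qquad A_p=pf(1)+\int(1-r^p)\,\nu(dr),\qquad f(0)\le A_p\le pf(0). \tag{9}$$

For exponentially decaying $\gamma_p$, the next lemma is essentially in Chen and Sen (2017) and Sellke (2024). Our coefficients may decay more slowly, so we include a proof.

**Lemma 2** *$Q$ has a unique minimizer $f$. It is characterized by $G(1)=0$, $\Gamma\ge0$, and $\Gamma=0$ on the support of $\nu$. It satisfies $\xi''(1)\chi^2\le1$ and*

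$$m=\int\frac1f=\xi'(1)\chi+\int(1-\xi)\,d\nu,\qquad\sum_pp\gamma_p^2A_p=\xi''(1)\chi+\frac1\chi. \tag{10}$$

*It is constant if and only if $\xi''(1)\le\xi'(1)$.*

Proof. Allow $f(1)=0$ at first. Since $2Q(f)\ge f(0)+1/f(0)$, a minimizing sequence is bounded. By concavity a subsequence converges locally uniformly on $[0,1)$. The limit, extended continuously to $1$, is a minimizer by Fatou's lemma. It is positive on $[0,1)$ and unique by strict convexity.

The right derivative of $2Q$ in a direction $j\ge0$ is $D(j)=\xi'(0)j(0)+\int(\xi''-f^{-2})j$. From $D(1)\ge0$ we get $\int f^{-2}<\infty$ and $G(1)\ge0$. Also $\Gamma(r)=D(j_r)\ge0$. Rescaling $f$ gives

$$0=D(f)=\chi G(1)+\int\Gamma\,d\nu .$$

So $\Gamma$ vanishes on the support of $\nu$, and $G=-\Gamma'$ vanishes at the support points in $(0,1)$.

Suppose $\chi=0$. The support must accumulate at $1$, for otherwise $f$ is linear near $1$ and $\int f^{-2}=\infty$. Rolle's theorem for $G$ then gives points tending to $1$ at which $f^{-2}=\xi''\le\xi''(1)$, a contradiction. Hence $\chi>0$ and $G(1)=0$. The stated conditions are also sufficient, by convexity. Since $\Gamma\ge0$ and $\Gamma(1)=\Gamma'(1)=0$, we have $0\le\Gamma''(1)=\chi^{-2}-\xi''(1)$.

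The identity $D(f)=0$ says that $\sum\gamma_p^2A_p=\int1/f$. With equation 9 this gives both formulas for $m$. Next, $r\xi'(r)=rB(r)$ on the support of $\nu$ and at $r=1$, so

$$\sum_pp\gamma_p^2A_p=\chi\{\xi'(1)+\xi''(1)\}+\int\{B(1)-rB(r)\}\,\nu(dr).$$

The last integral is $\int_0^1(qB)'(-f')\,dq=[q/f-Bf]_0^1=1/\chi-\xi'(1)\chi$. This proves equation 10.

A constant minimizer has $\chi^{-2}=\xi'(1)$, which forces $\xi''(1)\le\xi'(1)$. Conversely, under that inequality the constant $\xi'(1)^{-1/2}$ satisfies the conditions, since convexity of $\xi'$ gives $G(r)\ge(1-r)\{\xi'(1)-\xi''(1)\}\ge0$. ∎

The next lemma resembles the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Its proof is a volume comparison of Alexandrov–Bakelman–Pucci type.

**Lemma 3** *On a compact metric space let $Y(t)=Y^0(t)+\mathbf g\cdot v(t)$, where $Y^0$ and $v$ are continuous and deterministic, $|v|\equiv1$, and $\mathbf g$ is standard normal in $\mathbb R^N$. For $\delta>0$, with probability at least $1-\delta E\max_t\mathbf g\cdot v(t)-\delta^2/2$, there is a $t_0$ such that*

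$$Y(t_0)-Y(t)\ge\tfrac\delta2|v(t)-v(t_0)|^2\quad\text{for all }t.$$

Proof. Let $\mathcal A$ be the closed set of $\mathbf g$ with this property. The function $F(\mathbf g)=\max Y$ is convex, and almost everywhere $\nabla F=v(t_0)$ for a maximizer $t_0$. At such points put $\Theta(\mathbf g)=\mathbf g+\delta\nabla F(\mathbf g)$. Replacing $\mathbf g$ by $\Theta(\mathbf g)$ adds $\delta v(t_0)\cdot v(t)$ to $Y$, so $\Theta(\mathbf g)\in\mathcal A$.

Since $\nabla F$ is monotone, $\Theta$ has a 1-Lipschitz inverse on its image, and this inverse cannot increase volume. With $\phi_N$ the normal density, it follows that

$$\operatorname{vol}(\mathcal A\cap\{\phi_N>u\})\ge\operatorname{vol}\{\phi_N\circ\Theta>u\}.$$

Integrating over $u>0$ gives $P(\mathcal A)\ge E\exp(-\delta\,\mathbf g\cdot\nabla F-\delta^2/2)$. Now use $e^{-u}\ge1-u$. ∎

We absorb the sign of $a$ into the unit. Let $\Omega$ be the set of pairs $t=(\varsigma,w)$ with $\varsigma=\pm1$ and $|w|=1$, where pairs giving the same function $\psi_t(x)=\varsigma\psi(w\cdot x)$ are identified. It is one sphere if $\psi$ is odd, two projective spaces if $\psi$ is even, and two spheres otherwise. Let $|t-t'|$ be geodesic distance within a component, and $\pi$ between components. The kernel $\Xi(t,t')=E\psi_t\psi_{t'}=\varsigma\varsigma'\xi(w\cdot w')$ satisfies

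$$c|t-t'|^2\le1-\Xi(t,t')\le C|t-t'|^2. \tag{11}$$

For the lower bound, keep one term of each parity that occurs in $\sum\gamma_p^2\{1-\varsigma\varsigma'(w\cdot w')^p\}$. We say that $Y$ has *margin* $\tau$ at $t_0$ if $Y(t_0)-Y(t)\ge\tau|t-t_0|^2$ for all $t\in\Omega$.

Let $\mathbf g_p$ be independent $p$-tensors with independent standard normal entries, and put

$$Z_p(t)=\varsigma\langle\mathbf g_p,w^{\otimes p}\rangle,\qquad Z=\sum_p\gamma_pZ_p.$$

This field has covariance $\Xi$. We use one result from spin glass theory: *for a nonlinear polynomial mixture $\xi$, $d^{-1/2}\max_{|w|=1}\sum_p\gamma_p\langle\mathbf g_p,w^{\otimes p}\rangle\to\inf Q$ in probability* (Chen and Sen, 2017, theorem 1, in the form of Sellke, 2024, proposition 1.1).

**Lemma 4** *Almost surely $Z$ has a unique maximizer $\hat t$ on $\Omega$, and $H=-\operatorname{Hess}Z(\hat t)$ is positive definite. With $M=Z(\hat t)$, we have in probability*

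$$M/\sqrt d\to m,\qquad\operatorname{tr}H^{-1}/\sqrt d\to\chi .$$

Proof. *Regularity.* By the Sudakov–Fernique inequality, the injective norm of $\mathbf g_p$ has mean at most $p\sqrt d$. So $Z$ is smooth in $w$ on the closed unit ball, and the supremum of the operator norm of its $k$th derivative has mean at most $C_k\sqrt d$.

Apply lemma 3 to the tensors of degree at most $p_0$, conditionally on the rest, with $v(t)$ proportional to $\varsigma(\gamma_pw^{\otimes p})_{p\le p_0}$. Take $p_0$ large enough to include the terms used for equation 11. Then

$$P(Z\text{ has margin }c\delta\text{ at some point})\ge1-C\delta\sqrt d\qquad(0<\delta\le1). \tag{12}$$

Letting $\delta\to0$ proves the first assertion.

*The maximum.* Truncating at degree $p_1$ changes $M/\sqrt d$ by at most $\sum_{p>p_1}p\gamma_p$ in $L^1$. By equation 9 it changes $Q$ by a factor tending to $1$ as $p_1\to\infty$, uniformly in $f$. The cited theorem, applied to both signs, and Gaussian concentration thus give $M/\sqrt d\to m$ in $L^1$. This argument does not need $\xi(1)=1$.

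*The radial derivative.* Fix $p$ with $\gamma_p>0$. For small $u$ of either sign, $M+uZ_p(\hat t)\le\max(Z+uZ_p)$. The right side divided by $\sqrt d$ converges in $L^1$. Using $f$ as a trial function, its limit is at most $m+u\gamma_pA_p+u^2A_p/2$. Letting $u\to0$ from both sides gives

$$Z_p(\hat t)/\sqrt d\to\gamma_pA_p\ \text{ in probability},\qquad EZ_p(\hat t)/\sqrt d\to\gamma_pA_p. \tag{13}$$

The radial derivative is $\Lambda=\sum p\gamma_pZ_p(\hat t)$. The terms with $p>p_1$ contribute at most $\sqrt d\sum_{p>p_1}p^2\gamma_p$ in $L^1$. By equation 10,

$$\Lambda/\sqrt d\to\Lambda_*=\xi''(1)\chi+1/\chi\ \ge\ 2\sqrt{\xi''(1)}.$$

*Lower bound.* We have $H=\Lambda I-W(\hat t)$, where $W(t)$ is the Euclidean Hessian restricted to $w^\perp$. For fixed $t$, $W(t)$ is a GOE matrix with off-diagonal variance $\xi''(1)$. We argue as in Subag (2021). For bounded Lipschitz $\Phi$, the quantity $d^{-1}\operatorname{tr}\Phi(W(t)/\sqrt d)$ is $O(1/d)$-Lipschitz in the entries. A fixed deviation from its mean therefore has probability at most $2e^{-cd^2}$. A net of mesh $1/d$ has $e^{O(d\log d)}$ points, and the derivative bounds control the change between net points. So the spectral distribution of $W(\hat t)/\sqrt d$ tends in probability to the semicircle law $\sigma$ of variance $\xi''(1)$.

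As $H$ is positive definite, for each $u>0$,

$$\frac{\operatorname{tr}H^{-1}}{\sqrt d}\ge\frac1d\operatorname{tr}\Big(\frac H{\sqrt d}+u\Big)^{-1}\to\int\frac{\sigma(dx)}{\Lambda_*+u-x}.$$

As $u\downarrow0$, the integral tends to the smaller root $x$ of $\xi''(1)x+1/x=\Lambda_*$. That root is $\chi$, because $\xi''(1)\chi^2\le1$. Hence $\operatorname{tr}H^{-1}/\sqrt d\ge\chi-o_P(1)$.

*Upper bound.* Fix $p$ with $\gamma_p>0$, and regard $M$ as a function of $\mathbf g_p$ with the other tensors fixed. It is convex and Lipschitz. It is smooth on the open set of full measure where the maximum is unique and nondegenerate. The differential of $w\mapsto w^{\otimes p}$ multiplies inner products of tangent vectors by $p$. So on that set implicit differentiation gives

$$\mathbf g_p\cdot\nabla M=\gamma_pZ_p(\hat t),\qquad\operatorname{tr}\nabla^2M=p\gamma_p^2\operatorname{tr}H^{-1}.$$

A convex Lipschitz function $F$ of one variable satisfies $EF''(g)\le E\,gF'(g)$, because the singular part of its second derivative is nonnegative. This is the inequality used by Hansen and Sokol (2014). Apply it to each entry of $\mathbf g_p$, sum, and use equation 13:

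$$\limsup_{d\to\infty}E\operatorname{tr}H^{-1}/\sqrt d\le A_p/p.$$

The left side does not depend on $p$. There are infinitely many admissible $p$, and $A_p/p=\int(p-1)q^{p-2}f\,dq\to f(1)=\chi$. So the nonnegative variables $\operatorname{tr}H^{-1}/\sqrt d$ have mean at most $\chi+o(1)$ and are at least $\chi-o_P(1)$. They therefore converge to $\chi$. ∎

We now return to the network. Let $L=n^{1/K}\ge d$. The notation $O^*(n^{-\kappa})$ stands for a quantity bounded by $Cn^{-\kappa}L^{C_0}$, with $C_0$ absolute, uniformly in $i,s,t$, on an event of probability tending to one. Only finitely many such bounds occur, and $K$ is chosen so that all those with $\kappa>0$ tend to zero. Functions on $\Omega$ are extended to be homogeneous of degree zero in $w$, and $\|\cdot\|_k$ is the supremum on $\Omega$ of the partial derivatives of order at most $k$. Changes of vector or matrix norm cost only powers of $d$.

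**Lemma 5** *Let $Y$ have margin $\tau$ at $t_0$, with $1/\tau$ and $\|Y\|_3$ both $O^*(1)$, and put $H=-\operatorname{Hess}Y(t_0)$. If $\|V\|_3=O^*(n^{-1/2})$, then $Y+V$ has margin $\tau/2$ at a point $t'$. In normal coordinates at $t_0$,*

$$t'-t_0=H^{-1}\nabla V(t_0)+O^*(n^{-1}),\qquad\max(Y+V)=Y(t_0)+V(t_0)+O^*(n^{-1}).$$

*The trace of the inverse Hessian at the maximum changes by $O^*(n^{-1/2})$.*

Proof. Any maximizer $t'$ satisfies $\tau|t'-t_0|^2\le V(t')-V(t_0)$, so $|t'-t_0|=O^*(n^{-1/2})$. Since $H\succeq2\tau I$, Taylor expansions of the gradient, the value and the Hessian give the three estimates.

On a ball about $t_0$ whose radius has reciprocal $O^*(1)$, we have $\operatorname{Hess}(Y+V)\preceq-\tau I$. This gives the margin inside the ball. Outside it, the drop from the maximum is at least $\tau|t-t_0|^2-2\|V\|_0\ge\frac\tau2|t-t'|^2$. ∎

We need a uniform law of large numbers.

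**(U)** Take a product of at most three factors, each being $\epsilon$, $\epsilon^2-1$, a coordinate of $z(x)$, or a partial derivative of order at most three of $\psi_t(x)$ or $\psi_{t'}(x)$. Its sample mean differs from its expectation by $O^*(n^{-1/2})$.

To see this, truncate at $|x|,|\epsilon|\le L$, which fails with probability $O(ne^{-cL^2})$. The products and their Lipschitz constants in $(t,t')$ are then $O^*(1)$. Apply Hoeffding's inequality on a net of mesh $1/n$, which has $e^{O(d\log n)}$ points.

Let $P$ be the hat matrix of the regression on $z$. Let $\pi(t)$ be the coefficient vector when the values $\psi_t(x_i)$ are regressed on $z$. Define vectors in $\mathbb R^n$, and a field, by

$$u_i(t)=\frac{\psi_t(x_i)-\pi(t)\cdot z(x_i)}{\sqrt n},\qquad v_s(t)=\frac{u(t)}{\sqrt{1-s+s|u(t)|^2}},\qquad Y_s(t)=\epsilon\cdot v_s(t).$$

Since $Ezz^t=I$ and $Ez\psi_t=0$, (U) shows that $\|\pi\|_3$, $\||u|^2-1\|_3$ and $(P\epsilon)_i$ are $O^*(n^{-1/2})$. It also gives

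$$P_{ii}=|z(x_i)|^2/n+O^*(n^{-3/2}),\qquad\|v_{s,i}-n^{-1/2}\psi_\cdot(x_i)\|_3=O^*(n^{-1}), \tag{14}$$

$$v_s(t)\cdot v_s(t')=\Xi(t,t')+O^*(n^{-1/2}), \tag{15}$$

$$\|Y_s\|_3=O^*(1),\qquad\|Y_s-Y_1\|_3=O^*(n^{-1/2}). \tag{16}$$

Equation 15 also holds after up to three derivatives in each variable.

**Lemma 6** *With probability tending to one, every $Y_s$ has margin $c/L$ at a point $t_s$, and $|t_s-t_1|=O^*(n^{-1/2})$. Put $F_s=Y_s(t_s)$ and $H_s=-\operatorname{Hess}Y_s(t_s)$. Then $F_s/\sqrt d\to m$ and $\operatorname{tr}H_s^{-1}/\sqrt d\to\chi$ in probability, uniformly in $s$.*

Proof. By equation 16 and lemma 5 it suffices to treat $s=1$. Condition on inputs for which equation 15 holds. Then $Y_1$ is Gaussian and $|v_1|\equiv1$. Integrating the mixed second derivative of the error in equation 15 along a geodesic gives

$$|v_1(t)-v_1(t')|^2=2\{1-\Xi(t,t')\}+O^*(n^{-1/2})|t-t'|^2 .$$

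Between components this follows directly from equation 15. By equation 11 the left side is comparable to $|t-t'|^2$. The Sudakov–Fernique inequality gives $E\max Y_1\le C\sqrt d$. Lemma 3 with $\delta=1/L$ now gives margin $\tau=c/L$ with probability tending to one. By equation 12 the same holds for $Z$, and $\|Z\|_3=O^*(1)$.

We compare the two fields by Gaussian interpolation of a smoothed maximum (cf. Chernozhukov et al., 2015). Choose a smooth $\vartheta$ with $\vartheta(x)=1/x$ for $x\ge\tau$, such that $\vartheta,\vartheta',\vartheta''$ are $O^*(1)$. Fix a smooth, compactly supported $\Phi$ on $\mathbb R^2$. For $Y=Y_1$ or $Y=Z$, put

$$\Psi(t)=\Phi\big(Y(t)/\sqrt d,\ \operatorname{tr}\vartheta(-\operatorname{Hess}Y(t))/\sqrt d\big).$$

Let $\mathcal N$ be a net of mesh $1/n$ with $\log|\mathcal N|=O^*(1)$. Let $\langle\cdot\rangle$ be the average over $\mathcal N$ with weights proportional to $e^{\beta Y(t)}$, where $\beta=n^{1/8}$.

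We have $\langle Y\rangle\ge\max_{\mathcal N}Y-\beta^{-1}\log|\mathcal N|$. With $t_0$ the maximizer of $Y$, the margin then gives $\langle|t-t_0|^2\rangle=O^*(1/\beta)$. Since $\Psi$ is bounded and $O^*(1)$-Lipschitz in $t$, it follows that $E|\langle\Psi\rangle-\Psi(t_0)|\to0$.

Now $\langle\Psi\rangle$ is a function of the finite Gaussian vector of values and Hessian entries on $\mathcal N$. Summed over all indices, the absolute first and second derivatives of the weights are at most $2\beta$ and $6\beta^2$. Each $\Psi(t)$ depends on $O(d^2)$ coordinates, with first and second derivatives $O^*(1)$. So the absolute second derivatives of $\langle\Psi\rangle$ sum to $O^*(\beta^2)$, and this bound is deterministic. By equation 15, the covariances for $Y_1$ and $Z$ differ entrywise by $O^*(n^{-1/2})$. The Gaussian interpolation formula bounds the difference between the two values of $E\langle\Psi\rangle$ by $O^*(\beta^2n^{-1/2})\to0$.

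Lemma 4 now gives $E\Phi(F_1/\sqrt d,\operatorname{tr}H_1^{-1}/\sqrt d)\to\Phi(m,\chi)$ for every such $\Phi$, which is the claim. ∎

**Proof of Theorem 1.** Replacing $\varphi$ by $\psi$ in equation 1 is a smooth change of the parameter $b$. For fixed $t$, minimizing over $a$ and $b$ gives

$$\min_{a,b}\mathcal U=|(I-P)\epsilon|^2-sY_s(t)^2,\qquad\sqrt n\,a=\frac{sY_s(t)}{\sqrt{1-s+s|u(t)|^2}}.$$

As $\Omega$ contains both signs, the optimum is at $t_s$. We drop the subscript $s$ and evaluate $v$ and its derivatives at $t_s$. The vector of fitted values is

$$\mu=Py+sFv. \tag{17}$$

Equation 15 gives $|v|^2=1+O^*(n^{-1/2})$, and so

$$n\{\mathcal E(s)-\mathcal E(0)\}=(s^2-2s)F^2+O^*(n^{-1/2}).$$

Let $\bar b=b_0+O^*(n^{-1/2})$ be the fit of the smaller model. The fitted function is $(\bar b-a\pi)\cdot z+a\psi_{t_s}$. Hence $\mathcal R(s)=1+|\bar b-b_0-a\pi|^2+a^2$, and

$$n\{\mathcal R(s)-\mathcal R(0)\}=s^2F^2+O^*(n^{-1/2}).$$

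For $s>0$ the Hessian of $\mathcal U$ is invertible, because its $(a,b)$ block is positive definite with Schur complement $2sFH$. Differentiating $\nabla_\theta\mathcal U=0$ shows that $h_i=\partial\mu_i/\partial y_i$. We have $\partial F/\partial y_i=v_i$ and $\partial t_s/\partial y_i=H^{-1}\nabla v_i$, so equation 17 gives

$$h_i=P_{ii}+s\,(v_i^2+F\,\nabla^tv_i\,H^{-1}\nabla v_i)=O^*(n^{-1}). \tag{18}$$

This also holds for $s=0$. By equation 15, $\sum_i\nabla v_i\nabla^tv_i=\xi'(1)I+O^*(n^{-1/2})$ on the tangent space. Therefore

$$p_{\rm eff}(s)-p_{\rm eff}(0)=s\{1+\xi'(1)F\operatorname{tr}H^{-1}\}+O^*(n^{-1/2}).$$

Lemma 6 yields equation 4, since $\xi'(1)m\chi=\rho m^2$. By equation 10, $0<\rho\le1$, with equality exactly when $\nu=0$. By lemma 2 this is inequality 5. ∎

**Proof of Lemma 1.** By (U), the Gram matrix of $(z,\psi_t)$ stays uniformly positive definite after any deletion, so $\hat\theta_{-i}$ exists. Put $\ell_i=y_i-\eta_{\hat\theta_{-i}}(x_i)$.

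We use the leave-one-out argument of Craven and Wahba (1979). Replace $y_i$ by $y_i-\ell_i$ in the full criterion. Its $i$th term then vanishes at $\hat\theta_{-i}$, which is therefore a global minimizer. Equation 17 for the modified response reads

$$y_i-\ell_i=(Py)_i-\ell_iP_{ii}+sF'v_i(t'), \tag{19}$$

where $t'$ maximizes $Y_s-\ell_iv_i(\cdot)$ and $F'$ is the maximum. Since $|F'|\le\|Y_s\|_0+|\ell_i|\|v_i\|_0$, equation 19 implies $|\ell_i|\le O^*(1)+|\ell_i|O^*(n^{-1})$. Thus $\ell_i=O^*(1)$.

Lemma 5 with $V=-\ell_iv_i(\cdot)$ now gives

$$F'=F-\ell_iv_i+O^*(n^{-1}),\qquad v_i(t')=v_i-\ell_i\nabla^tv_i\,H^{-1}\nabla v_i+O^*(n^{-3/2}).$$

Substituting in equation 19 and using equation 18, we obtain $\ell_i(1-h_i)=r_i+O^*(n^{-3/2})$. So $\ell_i^2=r_i^2(1+2h_i)+O^*(n^{-3/2})$, and $n(\mathcal T-\mathcal J)=O^*(n^{-1/2})$.

Next, $r_i=\epsilon_i+O^*(n^{-1/2})$, so

$$n(\mathcal J-\mathcal M)=2\sum_i(\epsilon_i^2-1)h_i+O^*(n^{-1/2}).$$

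By equations 14 and 18, with $t=t_s$,

$$nh_i=|z(x_i)|^2+s\psi_t(x_i)^2+sF\,\nabla^t\psi_t(x_i)H^{-1}\nabla\psi_t(x_i)+O^*(n^{-1/2}).$$

The coefficients $sFH^{-1}$ are $O^*(1)$ and do not depend on $i$. Applying (U) entry by entry, with the centered factor $\epsilon^2-1$, shows that the sum is $O^*(n^{-1/2})$. ∎

**Proof of Theorem 2.** Equation 4 gives equation 7 for $\mathcal M$, and lemma 1 extends it to $\mathcal J$ and $\mathcal T$. The limit has the unique minimizer $1-\rho$, so uniform convergence in equations 4 and 7 gives equation 8. The last statement follows from $\Delta\mathcal C(1)\to m^2(2\rho-1)$. ∎

**Proof of Theorem 3.** Fix a fold $I$ and apply the preceding results to the other $n'=n(k-1)/k$ points. The fits for $s$ and for $0$ differ by

$$D_s=a_s\{\psi_{t_s}-\pi(t_s)\cdot z\},\qquad a_s=sF_s/\sqrt{n'}+O^*(n^{-1}).$$

The held-out sum of squares changes by

$$\sum_{i\in I}\big[D_s(x_i)^2-2D_s(x_i)\{\epsilon_i-(\bar b-b_0)\cdot z(x_i)\}\big].$$

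By (U) on the fold, and since $|t_s-t_1|=O^*(n^{-1/2})$, this equals

$$\frac nk\,a_s^2-2a_s\sum_{i\in I}\epsilon_i\psi_{t_1}(x_i)+O^*(n^{-1/2}).$$

The point $t_1$ is independent of the fold, so the last sum has mean zero and variance $n/k$. The middle term is thus $O_P(\sqrt d)$ uniformly in $s$. Add over the $k$ folds, divide by $d$, and use lemma 6. ∎

**Proof of equation 6.** The Gaussian arcsine identity gives $\xi(q)=\arcsin(q\sin\alpha)/\alpha$. With $x=q\sin\alpha$ we have $q\xi''/\xi'=x^2/(1-x^2)$. So inequality 5 means $\alpha\le\pi/4$, that is, $\zeta^2\le1+\sqrt2$.

Otherwise let $q_0=1/(\sqrt2\sin\alpha)$ and $f(q)=\xi''(\max(q,q_0))^{-1/2}$. On $[q_0,1]$ this is proportional to $J(x)=x^{-1/2}(1-x^2)^{3/4}$, and

$$\frac{J''}J=\frac34\Big\{\frac1{x^2}-\frac{x^2}{(1-x^2)^2}\Big\}\le0\quad\text{for }x^2\ge\tfrac12 .$$

Hence $f$ is concave and nonincreasing. The line $q\xi''(q_0)$ is tangent to the convex function $\xi'$ at $q_0$, so $G\ge0$ on $[0,q_0]$ and $G=0$ on $[q_0,1]$. By lemma 2, $f$ is the minimizer. Substituting $x=\sin u$ in $m=\int1/f$ gives the first formula. The second follows from $\xi'(1)\chi=(\alpha\tan\alpha)^{-1/2}$. ∎

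In this example $\Lambda_*=2\sqrt{\xi''(1)}$, so the bulk spectrum of the Hessian does reach zero.

## 5 SUMMARY

We evaluated the effective number of parameters of an unnecessary hidden unit. It accounts for the fraction $\rho$ of the unit's overfitting, with $\rho=1$ exactly when $E\psi''(g)^2\le E\psi'(g)^2$. Beyond this threshold Moody's criterion, the jackknife criterion and exact leave-one-out cross-validation still agree, and all three choose a harmful unit with probability tending to one. Cross-validation with a fixed number of folds does not. The results concern one globally optimized unit with input weights of fixed norm, Gaussian inputs and Gaussian noise. We have not tried to find the smallest exponent $K$ in the condition $n\ge d^K$.

## References

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Commun. Math. Phys.*, 350:129-173.

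Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*, 162:47-70.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.*, 31:377-403.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Stat.*, 31:833-851.

Györgyi, G. (2001). Techniques of replica symmetry breaking and the storage problem of the McCulloch-Pitts neuron. *Phys. Rep.*, 342:263-392.

Hagiwara, K. (2002). On the problem in model selection of neural network regression in overrealizable scenario. *Neural Computation*, 14:1979-2002.

Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Commun. Math. Phys.*, 352:979-1017.

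Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Stat.*, 15:958-975.

Liu, Y. (1993). Neural network model selection using asymptotic jackknife estimator and cross-validation method. In *Advances in Neural Information Processing Systems 5*, pages 599-606.

Moody, J. E. (1992). The effective number of parameters: an analysis of generalization and regularization in nonlinear learning systems. In *Advances in Neural Information Processing Systems 4*.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7:105-113.

Obuchi, T. and Sakata, A. (2019). Cross validation in sparse linear regression with piecewise continuous nonconvex penalties and its acceleration. arXiv:1902.10375.

Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. Roy. Stat. Soc.*, Ser. B, 82:965-996.

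Sellke, M. (2024). On marginal stability in low temperature spherical spin glasses. arXiv:2409.15728.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Stat. Assoc.*, 88:486-494.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Stat. Soc.*, Ser. B, 39:44-47.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 74:1021-1044.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.*, 11:3571-3594.

Zou, H., Rahnama Rad, K., and Maleki, A. (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.
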